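\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{family}{Game family description}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cost}{\operatorname{cost}}

\title{A Square-Root Law For Loss-Bounded Learning In Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the BL-WoLF framework, a learner plays an unknown member of a known family of zero-sum games against an informed opponent. Its expected total loss must stay below a bound that is independent of the number of rounds. The standard strategies pay a constant for every {\em learning event}, that is, every round that rules out some game. We ask whether this is necessary.

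For deterministic payoffs, it is not. Suppose that the games share one value, the learner has $n$ actions, at most $H$ learning events can occur, and the payoffs have polynomial bit length. We give a strategy with loss $O(n\sqrt{H\log(nH)})$, and a lower bound of $\Omega(\min\{H,n\sqrt H\})$. For the family of all $n\times m$ win-lose-draw games of value zero, the optimal loss is $\Theta(nm)$ when $m\le n$, and $n^{3/2}m^{1/2}$ up to logarithmic factors when $m\ge n$.

The loss becomes linear in $H$ again if the value is unknown, if the payoffs have unlimited precision, or if the learner changes its mixed strategy only at learning events.
\end{abstract}

\section{Introduction}

A player that does not know which game it is playing can expect to lose something to an opponent that does. The opponent also controls the pace of learning. It can hold back an action for as long as it likes, or collect a tiny advantage over an enormous number of uninformative rounds. A guarantee that grows with the number of rounds says little about such an opponent. One would rather bound the total loss in terms of how much there is to learn.

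\citet{CS03} formalized this as {\em BL-WoLF-learnability}. Their main tool divides play into epochs separated by learning events. The learner keeps one mixed strategy throughout an epoch, chosen so that the opponent cannot profit without risking the end of the epoch. Each epoch then has a bounded price, and the prices are added. The optimistic approach of \citet{BT02} uses the same accounting. For a deterministic $n\times m$ game it pays a constant for each of the $nm$ entries.

Must every learning event be paid for? Some of what the learner discovers is good news, so one may hope that the prices cancel, as the steps of a random walk do. The three deterministic families of Conitzer and Sandholm suggest where to look. In each of them, all the games have the same value: the learner does not know how to play, but it knows what it is entitled to. This also holds for any family of symmetric games, and for any game that is known up to the names of its actions. We show that, with a very mild condition on precision, this property alone reduces the price of $H$ learning events from order $H$ to order $n\sqrt H$, up to a logarithmic factor.

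Most work on unknown games gives bounds that grow with the number of rounds $N$. Adversarial bandit algorithms lose $O(\sqrt{nN\log n})$ \citep{ACFS02}. With noisy payoffs and observed opponent actions, \citet{SS95} obtain loss logarithmic in $N$ for finite families, and \citet{OLO21} obtain $\tilde O(\sqrt{nmN})$ for arbitrary matrices. \citet{MJR23} reach $O(\log^2N)$, with a constant depending on the game, for $2\times2$ games, and \citet{Z26} does so for all matrices. These results handle noise, which ours do not. For deterministic payoffs and unlimited $N$, however, they do not improve on $O(nm)$, and we know of no earlier bound that does so for the families considered here. In stochastic bandits, knowing the optimal mean and a gap makes bounded regret possible \citep{BPR13}. We assume no gap, and we have an adaptive opponent.

Our strategy treats the maximin strategies of the candidate games as experts, a possibility that Conitzer and Sandholm mention in a footnote. The usual algorithm for this purpose, Exp4 \citep{ACFS02}, accumulates estimation variance in every round. We make it accumulate variance in proportion to the probability of a learning event. To do so, we rescale each expert's advice until it is dominated by $n$ times the mixture being played. The correct expert earns at least zero, and it still does after rescaling. This is where the common value is used.

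Several ingredients have precedents. The rescaling is a form of matrix scaling \citep{S64}, and \citet{ABL18} use a different fixed point to control variance in Exp4. We group the experts at two resolutions, as in algorithmic chaining \citep{CGGG17}. Responding to the opponent's observed actions while the model of the game stays fixed is central to \citet{MJR23} and \citet{Z26}. Our main lower bound runs a sequence of bandit problems and retires the best arm of each, as \citet{KNS10} do for sleeping bandits. There an action can simply be made unavailable. We have to produce the same effect inside one fixed matrix of value zero.

Section~\ref{se:def} contains the definitions and the linear bound. Section~\ref{se:upper} proves the square-root bound, and Section~\ref{se:lower} proves that it is nearly tight. Section~\ref{se:linear} gives three settings in which linear loss cannot be avoided. As in the original framework, we do not limit the players' computation.

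\section{Basic definitions}
\label{se:def}

\subsection{The repeated game}

A {\em game} is a matrix $A\in[-1,1]^{n\times m}$ of payoffs to player 1, the learner, who chooses the row. We assume $n\ge2$. We write $A_j$ for column $j$ and $V(A)$ for the value. For a vector $x$ and a set of rows $U$, let $x(U)=\sum_{i\in U}x_i$.

Player 1 knows a family $\F$ containing $A$. Player 2, the opponent, knows $A$ and player 1's learning strategy. In round $t$ the players simultaneously choose a row $i_t$ and a column $j_t$, using mixed strategies that may depend on the history. Both then see $i_t$, $j_t$ and $A_{i_tj_t}$. The {\em loss} in the round is $V(A)-A_{i_tj_t}$.

\begin{defin}[\citealp{CS03}]
$\F$ is {\em BL-WoLF-learnable with loss $l$} if some learning strategy keeps the expected total loss of rounds $1,\ldots,N$ at or below $l$, for all $A\in\F$, all opponents and all $N$. We write $\cost(\F)$ for the infimum of such $l$.
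\end{defin}

Enlarging a family cannot decrease its cost, and duplicating rows or columns does not change it. To bound the cost from below, we may draw the game at random from $\F$ and let $N$ tend to infinity.

\subsection{Learning events}

\begin{defin}
A game in $\F$ {\em survives} if it agrees with all payoffs seen so far. A cell is {\em open} if two surviving games differ there. A {\em learning event} is a round in which an open cell is played. The {\em depth} of $\F$ is the largest number of learning events that can occur, over all games in $\F$ and all sequences of actions.
\end{defin}

Learning events are exactly the rounds that eliminate a game. The depth is at most $nm$.

\begin{thm}[Known]
\label{th:linear}
A family of depth at most $H$ is BL-WoLF-learnable with loss $2H$.
\end{thm}
\begin{proof}
Write $1$ in each open cell and the known payoff in every other cell, and play a maximin strategy $x$ of the resulting matrix $\bar A$. Since $\bar A\ge A$, we have $x\cdot\bar A_j\ge V(A)$ for all $j$. Hence $V(A)-x\cdot A_j\le2x(U)$, where $U$ is the set of open rows in column $j$. This is twice the probability of a learning event.
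\end{proof}

\subsection{Fairness and patience}

\begin{defin}
A family is {\em fair} if all its games have value $0$. It has {\em patience at most $P$} if each of its games has a maximin strategy whose nonzero probabilities are all at least $1/P$.
\end{defin}

A family with any common value $v$ is made fair by replacing each payoff $u$ with $(u-v)/2$. The term patience goes back to \citet{E57}. Our bound depends on $P$ only through $\sqrt{\log\log P}$. A {\em win-lose-draw} game is one with payoffs in $\{-1,0,1\}$.

\section{Learnability with square-root loss}
\label{se:upper}

In this section we prove a lemma about mixtures, use it to define a learning strategy, and bound the loss of that strategy.

\subsection{A scaling lemma}

\begin{lemma}
\label{le:scale}
Let $z_c$ be finitely many probability vectors in $\mathbb R^n$, and let $\mu_c$ be positive weights summing to $1$. There are numbers $\lambda_c\in[0,n]$ such that $x=\sum_c\mu_c\lambda_cz_c$ is a probability vector and $\lambda_cz_c\le nx$ coordinatewise for every $c$.
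\end{lemma}
\begin{proof}
Suppose first that all coordinates of all $z_c$ are positive. For $x$ in their convex hull, let $s_c(x)=\min_ix_i/z_{c,i}$ and $\rho(x)=\sum_c\mu_cs_c(x)$. The map $x\mapsto\sum_c\mu_cs_c(x)z_c/\rho(x)$ takes the convex hull continuously into itself, so it has a fixed point $x$ by Brouwer's theorem. Multiplying coordinate $i$ of the fixed-point equation by $\rho(x)/x_i$ and summing gives
\[
n\rho(x)=\sum_c\mu_c\sum_i\frac{s_c(x)z_{c,i}}{x_i}\ge1,
\]
because each inner sum has a term equal to $1$. With $\lambda_c=s_c(x)/\rho(x)$ we get $\lambda_cz_c\le x/\rho(x)\le nx$. Summing the coordinates gives $\lambda_c\le n$. In general, approximate the $z_c$ by positive probability vectors and take a convergent subsequence of the resulting $\lambda$.
\end{proof}

\subsection{The learning strategy}

Let $\F$ be fair, with depth at most $H\ge1$ and patience at most $P$. Put
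\[
B=1+\ln P,\qquad Q=2nHB,\qquad \epsilon=Q^{-6},\qquad
\eta=\sqrt{\frac{\ln Q}{H}},\qquad \gamma=\frac1{n\sqrt\epsilon}.
\]
For each $A'\in\F$, fix a maximin strategy $z(A')$ with coordinates in $\{0\}\cup[1/P,1]$.

For $0<\theta\le1$, the {\em $\theta$-type} of $u\in[1/P,1]$ is $\lfloor\ln(1/u)/\ln(1+\theta)\rfloor$, and $0$ has a type of its own. Numbers of one type are within a factor $1+\theta$ of each other, and there are at most $2B/\theta$ types. Partition $\F$ into {\em teams} according to the $\epsilon$-types of the $n$ coordinates of $z(A')$. Partition each team into {\em experts} according to the $(\epsilon/P)$-types. If there are $C_1$ teams, and the largest has $C_2$ experts, then
\begin{equation}
\label{eq:count}
\ln C_1\le7n\ln Q,\qquad \ln C_2\le7n\ln Q+nB.
\end{equation}

Every team and every expert starts with weight $1$, and is discarded when none of its games survives. A round has three steps.

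\begin{enumerate}
\item Each remaining expert $f$ advises $z_f=z(A')$ for one of its surviving games $A'$. Let $\nu_f$ be its share of the remaining expert weight in its team. Team $c$ advises $z_c=\sum_{f\in c}\nu_fz_f$.

\item Let $\mu_c$ be team $c$'s share of the remaining team weight. Play the mixed strategy $x=\sum_c\mu_c\lambda_cz_c$ of Lemma~\ref{le:scale}.

\item Let $j=j_t$, and let $U$ be the set of rows that were open in column $j$ at the start of the round. Let $I=1$ if $i_t\in U$, and $I=0$ otherwise. Define
\[
\phi(z)=\min\Big\{\sum_{i\notin U}z_iA_{ij},\ z(U)\Big\},\qquad
\phi_c=\sum_{f\in c}\nu_f\phi(z_f).
\]
Give each team $c$ and each expert $f\in c$ the scores
\[
R_c=\lambda_c\Big(\phi_c+I\,\frac{z_{c,i_t}}{x_{i_t}}A_{i_tj}\Big),\qquad
S_f=\lambda_c\big(\phi(z_f)-\phi_c\big).
\]
Multiply their weights by $\exp(\eta R_c)$ and $\exp(\gamma S_f)$, respectively.
\end{enumerate}

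Player 1 can compute $\phi$, since it involves no open cell. It is the known part of the payoff, capped at the most that the unknown part could take away.

\subsection{The loss bound}

\begin{thm}
\label{th:main}
A fair family with $n$ rows, depth at most $H\ge1$ and patience at most $P$ is BL-WoLF-learnable with loss
\[
12\,n\sqrt{H\ln\big(2nH(1+\ln P)\big)}.
\]
\end{thm}
\begin{proof}
If $H<4n^2\ln Q$, Theorem~\ref{th:linear} suffices. Otherwise $\eta\le1/(2n)$, and we use the strategy above. Fix the true game $A$, the opponent and $N$. Let $z^*=z(A)$, and let $c^*$ and $f^*$ be the team and the expert containing $A$. Neither is ever discarded. We suppress the round index in sums over $t\le N$.

We use the standard inequality for exponential weights. Suppose that at most $C$ weights start at $1$, and that in each round each is either discarded or multiplied by $\exp(\theta y)$, where $y$ is its score and $|\theta y|\le1$. The scores $y^*$ of a weight that is never discarded satisfy
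\begin{equation}
\label{eq:ew}
\sum_ty^*\le\sum_t\overline y+\frac{\ln C}{\theta}+\theta\sum_t\overline{y^2},
\end{equation}
where a bar denotes the current weighted average. Indeed, $\exp(u)\le1+u+u^2$ for $|u|\le1$, so the logarithm of the total weight grows by at most $\theta\overline y+\theta^2\overline{y^2}$ per round.

{\em One round.} Let $p=x(U)$. Given the history and $j$, the row $i_t$ has distribution $x$, so
\[
\E\sum_tp=\E\sum_tI\le H.
\]
Let $\psi(z)=\phi(z)+\sum_{i\in U}z_iA_{ij}$. The functions $\phi$ and $\psi$ are Lipschitz in the $\ell_1$ norm, with constants $1$ and $2$. Moreover,
\begin{equation}
\label{eq:facts}
|\phi(z_f)|\le z_f(U),\qquad \psi(z)\le z\cdot A_j,\qquad \psi(z^*)\ge0.
\end{equation}
The first inequality holds because $z_f$ earns at least $0$ against column $j$ in a surviving game, and that column agrees with $A_j$ outside $U$. The second is immediate. For the third, $\psi(z^*)$ equals either $z^*\cdot A_j$ or $\sum_{i\in U}z^*_i(1+A_{ij})$.

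By Lemma~\ref{le:scale}, $x_i=0$ implies $\lambda_cz_{c,i}=0$. So the expectation of $R_c$, given the history and $j$, is
\[
r_c=\lambda_c\sum_{f\in c}\nu_f\psi(z_f).
\]
By (\ref{eq:facts}), $\sum_c\mu_cr_c\le x\cdot A_j$.

{\em Player 1 does nearly as well as the correct team.} We have
\[
|R_c|\le\lambda_cz_c(U)+I\lambda_cz_{c,i_t}/x_{i_t}.
\]
The right side is at most $2n$, and its $\mu$-average is $p+I$. Thus $\sum_c\mu_cR_c^2\le2n(p+I)$. Taking expectations in (\ref{eq:ew}) and using (\ref{eq:count}),
\begin{equation}
\label{eq:outer}
\E\sum_tr_{c^*}-\E\sum_tx\cdot A_j\le\frac{7n\ln Q}{\eta}+4\eta nH=11n\sqrt{H\ln Q}.
\end{equation}

{\em The correct team loses at most $1$.} From here on, $c=c^*$. Any two pieces of advice within a team have the same support and are within a factor $1+\epsilon$ in each coordinate. Hence $|S_f|\le n\epsilon$ for $f\in c$. Also $\sum_{f\in c}\nu_fS_f=0$, and (\ref{eq:facts}) gives $\sum_{f\in c}\nu_f|S_f|\le2\lambda_cz_c(U)\le2np$. Applying (\ref{eq:ew}) inside the team,
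\begin{equation}
\label{eq:inner}
\E\sum_tS_{f^*}\le\frac{\ln C_2}{\gamma}+2\gamma n^2\epsilon H=n\sqrt\epsilon\,(\ln C_2+2H).
\end{equation}

Next, $\psi(z_{f^*})\ge-2\epsilon z_c(U)$. To see this, suppose first that $z_c(U)=0$. Then $z_{f^*}(U)=0$, so $\psi(z_{f^*})=0$ by (\ref{eq:facts}). Otherwise $z_c(U)\ge1/P$, and the claim follows from $\psi(z^*)\ge0$ and $\|z_{f^*}-z^*\|_1\le\epsilon/P$. Since $|z_{c,i}-z_{f^*,i}|\le\epsilon z_{c,i}$, we obtain
\[
r_c=\lambda_c\psi(z_{f^*})+\lambda_c\sum_{i\in U}(z_{c,i}-z_{f^*,i})A_{ij}-S_{f^*}
\ge-3\epsilon\lambda_cz_c(U)-S_{f^*}\ge-3\epsilon np-S_{f^*}.
\]
Summing and using (\ref{eq:inner}) and (\ref{eq:count}),
\[
-\E\sum_tr_{c^*}\le n\sqrt\epsilon\,(\ln C_2+5H)\le\frac{7n^2\ln Q+n^2B+5nH}{Q^3}\le1.
\]
The last step uses that $n$, $nB$ and $nH$ are at most $Q/2$, that $\ln Q\le0.4\,Q$, and that $Q\ge4$. By (\ref{eq:outer}), the expected loss $-\E\sum_tx\cdot A_j$ is at most $11n\sqrt{H\ln Q}+1\le12n\sqrt{H\ln Q}$.
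\end{proof}

\begin{cor}
\label{co:bits}
Suppose that all payoffs in a fair family of depth at most $H$ are ratios of integers of absolute value at most $2^b$, where $b\ge1$. Then its cost is $O(n\sqrt{H\log(nHb)})$. In particular, the family of all such $n\times m$ games of value $0$ has cost $O(n^{3/2}\sqrt{m\log(nmb)})$.
\end{cor}
\begin{proof}
A vertex of the polytope of maximin strategies solves $n$ independent equations of the forms $x_i=0$, $x\cdot A_j=0$ and $\sum_ix_i=1$. After denominators are cleared, the coefficients are integers of absolute value at most $2^{nb}$. By Cramer's rule, the patience is at most $n!\,2^{n^2b}$. Apply Theorem~\ref{th:main}, with $H=nm$ for the second claim.
\end{proof}

\section{Lower bounds for fair families}
\label{se:lower}

A bandit problem with $n$ arms and $H$ trials costs about $\sqrt{nH}$. To reach $n\sqrt H$, we make player 1 solve about $n$ such problems with $H/n$ trials each. We first describe the problems, and then show how to put many of them into one game.

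\subsection{Search tasks}

\begin{defin}
A {\em search task} consists of two finitely supported distributions on $[-1,1]^{k\times s}$, called {\em good} and {\em bad}, and distributions $q_1,q_2,\ldots$ on the $s$ columns. Every column of a good matrix must sum to $0$.

An {\em instance} has some number of {\em groups} of $k$ rows. One uniformly chosen group is filled from the good distribution and the others from the bad one, independently. In {\em trial} $t$, a searcher picks a row and then a column is drawn from $q_t$. The searcher sees the column and the entry, and receives the entry as its payoff.

For $\ell>0$, the task is {\em $(a,T,\ell)$-hard} if, whenever there are at least $a$ groups, every searcher's expected total payoff over $T$ trials is at most $-\ell$.
\end{defin}

The following test of hardness is the usual bandit argument \citep{ACFS02}.

\begin{lemma}
\label{le:test}
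Suppose that a search task has these two properties, for some $\Delta>0$ and some integer $\tau\ge1$.
\begin{itemize}
\item Given the past and the identity of the good group, a trial has expected payoff $0$ in the good group and at most $-\Delta$ elsewhere.
\item For any procedure making at most $\tau$ trials in a single group, the distributions of its observations under good and bad are within total variation distance $1/4$.
\end{itemize}
If $a\ge8$ is a multiple of $4$ and $T=a\tau/4$, then the task is $(a,T,\Delta T/4)$-hard.
\end{lemma}
\begin{proof}
If all groups were bad, a uniformly chosen group would be tried more than $\tau$ times with probability at most $T/(a\tau)=1/4$. Whether this happens is decided after at most $\tau$ trials in that group. So when that group is good, the probability is at most $1/2$. The expected number of trials in bad groups is therefore at least $(T-\tau)/2\ge T/4$.
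\end{proof}

\subsection{A stacking lemma}

\begin{family}
Take an $(a,T,\ell)$-hard task and a number of levels $M\le a$, and let $D=\lceil\log_2(8T/\ell)\rceil$. The games of {\em stacked-searches} have one {\em anchor} row and $2a$ groups of $k$ rows. Distinct groups $g_1,\ldots,g_M$ are drawn uniformly at random. At level $h$, the groups $g_1,\ldots,g_{h-1}$ are {\em retired} and the others are {\em active}. There is one zero column, and each level $h$ has the following columns. Entries not mentioned are $0$.
\begin{itemize}
\item There are $s$ {\em search columns}. On the active groups they hold a newly drawn instance of the task with good group $g_h$. The anchor receives $2^{1-(h+1)D}$ in each.
\item The {\em lure column} gives $1$ to every active row and $-2^{-hD}$ to the anchor.
\item The {\em cap column} gives $-1$ to every row of $g_h$ and $2^{-hD}$ to the anchor.
\end{itemize}
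The family consists of all games that can result. {\em Hidden from player 1:} the groups $g_h$ and the instances.
\end{family}

\begin{lemma}
\label{le:stack}
The family {\em stacked-searches} is fair, has patience at most $2k\,2^{MD}$, and has cost at least $M\ell/2$. If the task has entries in $\{-1,0,1\}$, there is also a fair win-lose-draw family of cost at least $M\ell/2$, with at most $2ak+4MD$ rows and at most $M(s+3)+8MD$ columns.
\end{lemma}
\begin{proof}
Give the anchor weight $1$, and spread weight $2^{-hD}$ evenly over each group $g_h$. The total is at most $2$. Against a search column of level $h$, the groups $g_1,\ldots,g_h$ contribute $0$. The later groups contribute at least $-\sum_{l>h}2^{-lD}\ge-2^{1-(h+1)D}$, which the anchor makes up. Against lure and cap columns, the weighted payoff is also nonnegative. Because of the zero column, the value is $0$, and the patience bound follows.

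The opponent goes through the levels in order. A {\em trial} is a round in which an active row meets a search column. After $T$ trials the opponent moves to the next level, and after level $M$ it plays the zero column. While waiting for trial $t$ of level $h$, it draws a column afresh in each round, in proportion to these weights:
\begin{itemize}
\item total weight $1$ on the search columns of level $h$, divided according to $q_t$;
\item weight $\sigma=2^{2-D}\le\ell/(2T)$ on the lure column of level $h$;
\item weight $\omega=2^{-(h+1)D}$ on the cap column of each earlier level.
\end{itemize}
Before normalization, a retired row earns $-\omega$, and the anchor earns $2\omega-4\omega+\omega\sum_{l<h}2^{-lD}\le-\omega$. So there is a $\kappa>0$ such that, at every level, each row that is not active has expected payoff at most $-\kappa$.

Until level $M$ ends, credit player 1 with $-\kappa$ when it plays such a row, with the entry plus $\sigma$ in a trial, and with $0$ otherwise. In each round, the expected payoff is at most the expected credit. The credits from trials total at most $2MT$ in absolute value.

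Suppose that, with positive probability, some level never ends. An active row produces a trial with probability bounded away from $0$. So on this event, player 1 almost surely plays infinitely many rows that are not active. Its expected loss then tends to infinity.

Otherwise all levels end almost surely. Condition on the history before level $h$, on $g_1,\ldots,g_{h-1}$, and on the earlier instances. Then $g_h$ is uniform among more than $a$ active groups. The rounds of level $h$ that are not trials can be simulated without knowing $g_h$ or the new instance. So player 1 acts as a randomized searcher, and its expected credit from the trials of the level is at most $-\ell+\sigma T\le-\ell/2$. Summing over levels and letting $N\to\infty$, bounded convergence gives cost at least $M\ell/2$.

For the last claim, replace the anchor by a {\em ladder} with rungs $d=0,\ldots,(M+1)D-1$. Rung $d$ has two rows, each of weight $2^{-d}$. Let $w$ be the vector of these weights. An anchor entry $\pm2^{-d}$ becomes $\pm1$ in the first row of rung $d$ and $0$ on the rest of the ladder. Add the following columns, and their negatives, with zeros elsewhere:
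\begin{itemize}
\item for each rung, a column with entries $1,-1$ on its two rows;
\item for each rung but the last, a column with $1$ on its first row and $-1$ on both rows of the next rung.
\end{itemize}
The numbers of rows and columns are as stated. The new columns span the orthogonal complement of $w$, and the weighted payoffs against the old columns are unchanged. So the family is still fair.

The opponent's weights at level $h$ give the ladder a payoff vector $v$ that depends only on $h$ and satisfies $w\cdot v\le-\omega$. The vector $v-(w\cdot v/\|w\|_1)\mathbf 1$ is orthogonal to $w$, so the opponent can cancel it by putting nonnegative weights on the new columns. Every ladder row then has strictly negative payoff, and the argument above applies.
\end{proof}

\subsection{Specific game families}

We first show that the better of Theorems~\ref{th:linear} and~\ref{th:main} is within a factor $O(\sqrt{\log H})$ of optimal.

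\begin{thm}
\label{th:tight}
For all $n$ and $H$ above an absolute constant, there is a fair family with $n$ rows, depth at most $H$, patience $2^{O(\sqrt H\log H)}$ and cost $\Omega(\min\{H,n\sqrt H\})$.
\end{thm}
\begin{proof}
Since rows can be duplicated, we may assume $n\le\sqrt H$. Put
\[
a=M=4\lfloor(n-1)/16\rfloor,\qquad \tau=\lfloor H/(3a^2)\rfloor,\qquad T=a\tau/4,\qquad K=8\lceil\sqrt\tau\rceil.
\]
The task has $k=2$ and $s=T$, and trial $t$ uses column $t$. For each column independently, draw an odd integer $\xi$ with $|\xi|<2K$, with probability proportional to $(2K-|\xi|)^2$. The column is $(\xi,-\xi)/(4K)$ in a good group, and $(\xi-2,-\xi-2)/(4K)$ in a bad group. So $\Delta=1/(2K)$.

Trials in one group give independent samples from a distribution $\pi$ if the group is good, and from its shift $\pi'$ if it is bad. The normalizing constant for $\xi$ is $2K(4K^2-1)/3\ge2K^3$. The shift changes $(2K-|\xi|)_+$ at $2K$ odd integers, by at most $2$ each time. Hence $\sum(\sqrt\pi-\sqrt{\pi'})^2\le4/K^2$. This squared Hellinger distance is subadditive over independent samples, and its square root bounds total variation. For $\tau$ samples we get total variation at most $2\sqrt\tau/K\le1/4$, so Lemma~\ref{le:test} applies.

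To keep the depth small, we let all groups of an instance share the same $\xi$ in each column. A searcher sees only one entry per column, so this does not change the distribution of anything it sees. The proof of Lemma~\ref{le:stack} is therefore unaffected. It gives a fair family with $4a+1\le n$ rows and cost at least
\[
M\Delta T/8=\Omega(a^2\sqrt\tau)=\Omega(n\sqrt H).
\]
Since $D=O(\log H)$, the patience is as stated.

It remains to bound the depth, for arbitrary sequences of actions. At each level a group is retired, good or bad. These statuses are described by the $4aM$ statements ``$g$ is retired at level $h$'' and ``$g=g_h$''. Call a statement, or a number $\xi$, {\em settled} when all surviving games agree on it. Anchor cells are never open.

A learning event in a lure or cap column settles a new statement. So does one that shows $0$ in a search column, because active entries are nonzero. So does one in a search column whose $\xi$ is settled, because the entry is then a one-to-one function of the status.

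The remaining events show a nonzero entry in a search column whose $\xi$ is unsettled. Among any three of these in one column, two are in corresponding rows of different groups. If those two entries are equal, both groups are bad. Otherwise the larger entry belongs to the good group. In both cases $\xi$ is settled, so there are at most three such events per column. The depth is at most $4aM+3MT\le4a^2+a^2\tau\le H$.
\end{proof}

Now suppose that player 1 knows only that the game is win-lose-draw and has value $0$. Let $\W(n,m)$ be the family of all such $n\times m$ games. Here the opponent cannot afford a new column for every trial, so we need a task whose columns can be reused.

\begin{thm}
\label{th:wld}
Let $n$ and $m$ be above an absolute constant. If $m\le n$, then $\cost(\W(n,m))=\Theta(nm)$. If $m\ge n$, then
\[
\Omega\!\left(\frac{n^{3/2}\sqrt m}{\log^2(2m/n)}\right)\le\cost(\W(n,m))\le O\!\left(n^{3/2}\sqrt{m\log m}\right).
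\]
\end{thm}
\begin{proof}
The upper bounds are Theorem~\ref{th:linear} and Corollary~\ref{co:bits}. For the lower bounds, it suffices to find fair win-lose-draw families with at most $n$ rows and at most $m$ columns. Let $b=\lfloor m/n\rfloor$.

{\em Case 1: $b<2\cdot10^6$.} Take $k=s=1$, with good entry $0$ and bad entry $-1$. Let $a=2\lfloor n/8\rfloor$. In $a/2$ trials a searcher misses the good row with probability at least $1/2$. So the task is $(a,a/2,a/4)$-hard, and $D=4$. With $M=\lfloor\min\{n,m\}/36\rfloor$, Lemma~\ref{le:stack} uses at most $2a+16M\le n$ rows and $36M\le m$ columns. The cost is at least $Ma/8=\Omega(n\min\{n,m\})$, which suffices in this case.

For larger $b$, put
\[
k=4\lceil\log_3(100b)\rceil,\quad \zeta=\frac1{25\sqrt b},\quad
J=\max\{k,\lceil\log_2(1600\sqrt b)\rceil\},\quad a=4\left\lfloor\frac n{48J}\right\rfloor.
\]
Note that $J=O(\log(2m/n))$.

{\em Case 2: $b\ge2\cdot10^6$ and $a\ge8$.} A group consists of $b$ square {\em tiles} of side $k$, placed side by side, and every $q_t$ is uniform on the $s=kb$ columns. An {\em ordinary} tile is the circulant matrix of a uniformly random vector in $\{-1,1\}^k$ with sum $0$. Its rows and columns all sum to $0$. A good group has independent ordinary tiles. In a bad group, each tile is independently replaced by the all-$(-1)$ tile with probability $\zeta$, and we condition on at least $\zeta b/2$ tiles being replaced. Every good row has mean $0$ and every bad row has mean at most $-\zeta/2$. This gives the first property in Lemma~\ref{le:test}, with $\Delta=\zeta/2$.

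We check the second property for $\tau=b$. By Chebyshev's inequality, dropping the conditioning changes the bad distribution by at most $4/(\zeta b)<0.08$ in total variation. After this, the tiles are independent under both distributions, and each is the circulant of a vector with exchangeable coordinates.

Draw the columns of the $b$ trials in advance, and let $b_u$ of them fall in tile $u$. Then $\E\,3^{b_u}=(1+2/b)^b\le e^2$. By Markov's inequality, some $b_u$ exceeds $k/4$ with probability at most $be^23^{-k/4}<0.08$. Suppose none does. By exchangeability, the observations in tile $u$ can be simulated from the first $b_u$ coordinates of its vector: whenever a new coordinate is inspected, supply the next one. In an ordinary tile, these coordinates are all $-1$ with probability
\[
\prod_{l=0}^{b_u-1}\frac{k/2-l}{k-l}\ge3^{-b_u}.
\]
So the $\chi^2$ divergence of their bad distribution from their good one is at most $\zeta^23^{b_u}$. The same bound holds for the Kullback--Leibler divergence, which adds over tiles. By the inequalities of Pinsker and Jensen, the contribution to total variation is at most $\sqrt{\zeta^2be^2/2}<0.08$. The three contributions sum to less than $1/4$.

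Apply Lemmas~\ref{le:test} and~\ref{le:stack} with $M=a$. Here $8T/\ell=1600\sqrt b$, so $D\le J$. The family has at most $6aJ\le n$ rows and at most $aJ(b+11)\le m$ columns. Its cost is at least
\[
M\Delta T/8=a^2\sqrt b/1600=\Omega(n^{3/2}\sqrt m/J^2).
\]

{\em Case 3: $b\ge2\cdot10^6$ and $a<8$.} Now $n<96J$, so a bound of $\Omega(\sqrt m)$ is enough. Let $\tau=\lfloor(m-1)/2\rfloor$ and $\Delta=1/(3\sqrt\tau)$. Use groups of two rows and $2\tau$ independent columns, one column per trial. A good column is $(1,-1)$ or $(-1,1)$ with equal probability. In a bad group it is replaced by $(-1,-1)$ with probability $\Delta$. One trial has $\chi^2$ divergence $\Delta^2$, so $\tau$ trials have total variation at most $\sqrt{\tau\Delta^2/2}<1/4$. An instance with $8$ groups, together with a zero column, is itself a game of value $0$. The opponent plays its columns in order and then stays on the zero column. By Lemma~\ref{le:test}, player 1 loses at least $\sqrt\tau/6$ in expectation.
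\end{proof}

\section{When linear loss is unavoidable}
\label{se:linear}

Theorem~\ref{th:main} uses a common value, a bound on patience, and a strategy that changes between learning events. We show that each is needed.

\subsection{Unknown value}

\begin{thm}
\label{th:value}
For $n\ge4$, the family of all $n\times m$ win-lose-draw games has cost at least $(\lfloor n/2\rfloor-1)m$.
\end{thm}
\begin{proof}
Let $q=\lfloor n/2\rfloor-1$. Let $A$ have zeros in row $1$ and $-1$ everywhere else, so that $V(A)=0$. The opponent goes through the columns, staying on each until player 1 has played a row other than $1$ against it $q$ times. If this process almost surely finishes, the expected loss tends to at least $qm$.

Otherwise there is a finite history, with the process unfinished, such that with positive probability this history occurs and player 1 plays row $1$ forever after. Let $A'$ agree with $A$ on row $1$ and on the cells played in this history, and let it equal $1$ elsewhere. Each column of $A'$ has at most $q<(n-1)/2$ negative entries. Mixing uniformly over rows $2,\ldots,n$ shows that $V(A')>0$.

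In $A'$, let the opponent follow this infinite path for as long as player 1 does, and play a minimax strategy after any deviation. The path has the same positive probability as in $A$, and every round on it has loss at least $V(A')$. A first deviation has loss at least $-1$, and later rounds have nonnegative expected loss. So the expected loss is unbounded.
\end{proof}

Together with Theorem~\ref{th:wld}, this says what it is worth to be told that a win-lose-draw game has value $0$. It saves at most a constant factor when $m\le n$. When $m\ge n$, it saves a factor $\sqrt{m/n}$, up to logarithms.

\subsection{Unlimited patience}

\begin{family}
The games of {\em find-the-exponent} have three rows. Given $H$, let $G=2^{H+1}$. Let $s$ be the integer with binary digits $a_1,\ldots,a_H,1$. For $1\le h\le H$, let $s_h$ be the integer whose $H+1$ binary digits are $a_1,\ldots,a_{h-1},1,0,\ldots,0$. Put $\alpha_h=16^{-s_h}$ and $\beta_h=16^{s_h-G}$. There is a zero column, and for each $h$ there are three columns
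\[
(\alpha_h,\,-a_h,\,0),\qquad(\beta_h,\,0,\,a_h-1),\qquad(-16\alpha_h\beta_h,\,\beta_h,\,\alpha_h).
\]
{\em Hidden from player 1:} the bits $a_1,\ldots,a_H\in\{0,1\}$.
\end{family}

\begin{thm}
\label{th:patience}
The family {\em find-the-exponent} is fair, has depth at most $H$ and patience $2^{O(2^H)}$, and has cost at least $H/4$.
\end{thm}
\begin{proof}
Consider the weights $z=(1,16^{-s},16^{s-G})$. If $a_h=1$, then $s\ge s_h+1$, so $z_2\le\alpha_h$ and $z_3\ge16\beta_h$. If $a_h=0$, then $s\le s_h-1$, so $z_3\le\beta_h$ and $z_2\ge16\alpha_h$. In both cases $z$ earns at least $0$ against the three columns for $h$. This gives fairness and the patience bound. Every entry is a constant, a one-to-one function of one bit, or a one-to-one function of an initial segment of the bits. So each learning event reveals a new bit, and the depth is at most $H$.

Draw the bits uniformly. After $h-1$ learning events, the opponent mixes the three columns for $h$ in the proportions $\beta_h:\alpha_h:1/4$. After $H$ events it plays the zero column. By induction, in stage $h$ the bits $a_1,\ldots,a_{h-1}$ are known and $a_h$ is uniform given the history. Only two cells of the current columns are open, namely those containing $a_h$.

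Let $Z=\alpha_h+\beta_h+1/4$. Row $1$ has expected loss $2\alpha_h\beta_h/Z$ and causes no event. Row $2$ has expected loss $\beta_h/(4Z)$ and causes an event with probability $\beta_h/Z$. The same holds for row $3$, with $\alpha_h$ in place of $\beta_h$. So each round before the last event has expected loss bounded away from $0$, and at least a quarter of its probability of an event. Either all $H$ events occur almost surely, and the expected loss tends to at least $H/4$, or the expected loss is unbounded.
\end{proof}

For this family Theorem~\ref{th:main} gives $O(H)$. So its factor $\sqrt{\log\log P}$ cannot be replaced by one of smaller order.

\subsection{Epoch strategies}

Call a learning strategy an {\em epoch strategy} if its mixed strategy changes only after a learning event. The strategy of Theorem~\ref{th:linear} is one. The central lemma of \citet{CS03} leaves the choice of learning events to its user, but in both of its applications an epoch ends only when a game is eliminated. The next family shows that such strategies can be almost quadratically worse than optimal.

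\begin{family}
The games of {\em find-the-balance} have three rows. Given $H$, let $\rho=4^{-H}/2$ and $u_h=\sum_{l\le h}a_l4^{-l}$. There is a zero column and a column $(-\rho,-\rho,1)$. For each $1\le h\le H$ and each sign $\sigma$, there is a column
\[
\tfrac34\Big(\sigma\rho4^h(1-u_{h-1}),\ \ -\sigma\rho4^h(1+u_{h-1}),\ \ \tfrac13-\sigma a_h\Big).
\]
{\em Hidden from player 1:} the signs $a_1,\ldots,a_H\in\{-1,1\}$.
\end{family}

\begin{thm}
\label{th:epoch}
The family {\em find-the-balance} has cost $O(\sqrt{H\log(2H)})$, but no epoch strategy achieves a loss bound below $H/2$.
\end{thm}
\begin{proof}
The weights $((1+u_H)/2,(1-u_H)/2,\rho)$ earn $0$ against $(-\rho,-\rho,1)$. Against column $(h,\sigma)$ they earn $\frac34\rho\big(\frac13+\sigma4^h(u_H-u_h)\big)$, which is nonnegative because $|u_H-u_h|\le4^{-h}/3$. So the family is fair, with patience at most $4^{H+1}$. As in the previous proof, its depth is at most $H$. Theorem~\ref{th:main} gives the upper bound.

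Now fix an epoch strategy and draw the signs uniformly. Suppose that at the start of epoch $h\le H$ the signs $a_1,\ldots,a_{h-1}$ are known and the others are independent of the history. Let $x$ be the mixed strategy for this epoch. If $x_3=0$, the opponent plays $(-\rho,-\rho,1)$ forever. The epoch never ends, and player 1 loses $\rho$ in every round.

If $x_3>0$, the opponent repeats whichever of the two columns for $h$ is worse for $x$. The epoch ends when row $3$ is played. This reveals $a_h$ and nothing about the later signs. The expected loss per round is
\[
\tfrac34\big(|y-a_hx_3|-x_3/3\big),\qquad\text{where }\ y=\rho4^h\big(x_1-x_2-u_{h-1}(x_1+x_2)\big).
\]
Neither $y$ nor the distribution of the epoch's length depends on $a_h$. Averaged over $a_h$, each round of the epoch thus costs at least $x_3/2$, which is half its probability of ending the epoch. After $H$ epochs the opponent plays the zero column. If $x_3=0$ occurs with positive probability, the expected loss is unbounded. Otherwise all $H$ epochs end almost surely, and the expected loss tends to at least $H/2$.
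\end{proof}

\section{Conclusions and future research}

A learner that knows the value of a deterministic game need not pay a constant for each learning event. For fair families whose patience is at most exponential in a polynomial of $n$ and $H$, the worst-case cost of $H$ learning events is $\min\{H,n\sqrt H\}$, up to a factor $O(\sqrt{\log H})$. For all $n\times m$ win-lose-draw games of value $0$, the cost is $\min\{nm,n^{3/2}m^{1/2}\}$ up to logarithmic factors, against $\Theta(nm)$ when the value is unknown. To obtain square-root loss in general, the learner has to respond to rounds that eliminate no game.

The logarithmic gaps remain open, as does the existence of a polynomial-time strategy with the same guarantee for $\W(n,m)$. We also do not know the cost of all $n\times m$ games of value $0$ with arbitrary real payoffs. For $m\ge n$, Theorems~\ref{th:linear}, \ref{th:wld} and~\ref{th:patience} place it between $m+n^{3/2}m^{1/2}$ and $nm$, up to logarithmic factors. Finally, our lower bounds use asymmetric games. It would be interesting to know whether all symmetric $n\times n$ games can be learned with loss $o(n^2)$.

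\end{document}
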